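# AGNOSTIC CONFORMAL LEARNING: SMOOTHED LOSS MINIMIZATION MATCHES THE BEST SOFTMAX SET SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A misspecified classifier can minimize its training loss and still produce conformal sets far larger than those of another model in its class. We ask whether an efficient learner can match the smallest sets in the class. We study linear softmax models with $K$ classes and $d$ features, under arbitrary labels and Gaussian features. In time $d^{\mathrm{poly}(\log K,1/\varepsilon)}$, we learn one conformity score whose expected set size at miscoverage $\alpha+\varepsilon$ is at most that of *every* linear softmax model at miscoverage $\alpha$, for all $\alpha$ at once. The size guarantee has no dependence on $K$ and needs no margin or bound on the weights. It extends to bounded feature distributions perturbed by Gaussian noise. The learner minimizes a squared loss on data augmented with a learned noise. Its analysis rests on a new relative-error form of Nazarov's surface area inequality, valid for polytopes and for softmax threshold regions. We also show that logistic regression can lose a factor $\Omega(\alpha K)$ on Gaussian features, and that statistical query algorithms need complexity $d^{\tilde\Omega(\log K)}$.

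## 1 INTRODUCTION

Conformal prediction converts any score into a set of labels with a prescribed coverage. The score determines how large that set is. Thresholding the true conditional probabilities $p^\star$ gives the smallest expected size (Sadinle et al., 2019), and Anonymous (2027) show that a predictor with small Brier or log-loss regret comes close to this optimum.

When the model class $\mathcal F$ is far from $p^\star$, the natural target is the smallest set size attained within $\mathcal F$. Anonymous (2027) give two results in this setting. First, convex loss minimization over affine models can miss the target by a factor of $K$. Second, a predictor comes close to the target if no post-processing built from the prediction sets of $\mathcal F$, or from its own, lowers its loss by much. The second result supplies no algorithm, since finding such a post-processing is an agnostic learning problem. Its error term also grows linearly with $K$. Direct size optimization (Stutz et al., 2022) is nonconvex and has no guarantee of reaching the target. This leaves the following question.

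*Can an efficient loss minimizer match the smallest conformal sets of a misspecified class with many labels?*

We answer it, in quasi-polynomial time, for linear softmax models under smoothed features.

**Smoothed loss minimization controls set size.** Let $X=Z+G$, where $G$ is a standard Gaussian in $\mathbb R^d$ and $Z$ is independent, with an unknown law on the ball of radius $R$. The labels are arbitrary. Write $\mathsf{size}_{\mathcal F,\alpha}$ for the smallest expected size of a linear softmax model at miscoverage $\alpha$. Theorem 1 learns a score $s$ with

$$\mathsf{size}_{\alpha+\varepsilon}(s)\le \mathsf{size}_{\mathcal F,\alpha}\ \text{ for all }\alpha,\qquad\text{in time } d^{\mathrm{poly}(\log K,\,R,\,1/\varepsilon)}. \tag{1}$$

For example, if some softmax model covers 95% of the labels with three labels on average, then $s$ covers 94% with at most three, however large $K$ is.

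**Relation to prior work.** The standard tool for agnostic learning under the Gaussian is polynomial regression (Kalai et al., 2008; Klivans et al., 2008). It makes an additive error on each label. A bound such as (1) needs that error to be about $\varepsilon/K$, which leads to time $d^{\mathrm{poly}(K/\varepsilon)}$. Recent algorithms that compete with the single-label argmax classifier either take time exponential in $K$ or lose a factor $\mathrm{poly}(K)$ in the error (Diakonikolas et al., 2025; 2026a; 2026b). We know of no earlier algorithm attaining (1) in time subexponential in $K$. Appendix A discusses related work further.

**A relative surface area inequality.** The region where a benchmark includes a given label may have measure $1/K$, so it must be approximated to small *relative* error. Low-degree polynomials cannot do this for a thin slab. Theorem 2 shows that thin linear directions are the only obstacle. Measured in the metric of its own covariance, a softmax region has a ratio of surface area to measure that is polylogarithmic in $K$ and in its inverse measure. Our learner finds the thin directions from data and adds noise in all the others. This noise barely harms any benchmark, and it makes the conditional probabilities learnable by least squares.

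**Lower bounds.** Section 5 shows that Gaussian features do not rescue ordinary logistic regression. It also shows that the exponent in (1) must grow almost logarithmically with $K$ for statistical query algorithms.

Our results are theoretical, and we have not optimized the polynomial in the exponent. The learned score is randomized, lies outside $\mathcal F$, and need not sum to one over the labels.

## 2 PRELIMINARIES

**Notation.** Let $D$ be a distribution on $\mathbb R^d\times[K]$, with feature marginal $D_{\mathcal X}$ and conditional probabilities $p^\star$. We write $\gamma_z=N(z,I)$ and $\gamma=\gamma_0$. Densities and the function norms $\|\cdot\|_k$ are taken with respect to $\gamma$. We call $D_{\mathcal X}$ *$R$-smoothed* if it is a mixture of measures $\gamma_z$ with $|z|\le R$.

The Euclidean unit ball is $\mathbb B$, and $E^{-t}:=\{x:x+t\mathbb B\subseteq E\}$. The projection onto a subspace $V$ is $\Pi_V$. Each occurrence of $\mathrm{poly}$ denotes a fixed polynomial with universal coefficients. Running times count real arithmetic operations.

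**Set size regret.** A set predictor $S$ has $\mathsf{size}(S):=\mathbb E|S(X)|$ and $\mathsf{mis}(S):=\mathbb P[Y\notin S(X)]$. A *threshold rule* for a possibly randomized score $s$ includes $y$ if $s(x,y)>\tau$, and includes it with a fixed probability if $s(x,y)=\tau$. Let $\mathsf{size}_\alpha(s)$ be the least size of a threshold rule with miscoverage at most $\alpha$. We set

$$\mathcal F:=\{x\mapsto\mathrm{softmax}(Wx+b)\},\qquad \mathsf{size}_{\mathcal F,\alpha}:=\inf_{f\in\mathcal F}\mathsf{size}_\alpha(f),\qquad \mathsf{SSR}_{\mathcal F,\alpha}(s):=\mathsf{size}_\alpha(s)-\mathsf{size}_{\mathcal F,\alpha}.$$

**Definition 1** (Label regions). The class $\mathcal C_m$ consists of the convex sets $\{x:\sum_j e^{\ell_j(x)}\le1\}$ and $\{x:\ell_j(x)\le 0\text{ for all }j\}$, each defined by at most $m$ affine functions $\ell_j$.

For $f\in\mathcal F$, the region $\{f_y\ge\tau\}$ lies in $\mathcal C_K$. Since $f_y$ is analytic, $\{f_y>\tau\}$ is either empty or equal to this region up to a null set. So the inclusion probabilities of any threshold rule for $f$ are a mixture of those of two rules of the form $\{y:x\in C_y\}$, with all $C_y\in\mathcal C_K$.

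**Gaussian tools.** We use the following known facts. Let $\psi(t):=t-1-\log t$, so that $\psi(t)\ge(1-t)^2/2$ on $(0,1]$.

- **(G1)** Marginals of log-concave functions are log-concave, and $\gamma_z((1-\xi)E+\xi F)\ge\gamma_z(E)^{1-\xi}\gamma_z(F)^\xi$ for convex $E,F$ (Prékopa, 1973).
- **(G2)** By Cauchy–Schwarz, $\gamma_z(E)\le e^{|z-z'|^2/2}\gamma_{z'}(E)^{1/2}$. Also, $\gamma(\mathrm{dist}(\cdot,E)>r)\le e^{-r^2/4}/\gamma(E)$ (Maurey, 1991).
- **(G3)** If $\nu$ has mean $\mu$ and covariance $\Sigma$, then $\mathrm{KL}(\nu\|\gamma)=\mathrm{KL}(\nu\|N(\mu,\Sigma))+\frac12|\mu|^2+\frac12\operatorname{tr}\psi(\Sigma)$. By data processing, $\nu(E)\log\frac1{\gamma(E)}\le\mathrm{KL}(\nu\|\gamma)+1$.
- **(G4)** If $\nu\propto e^{-F}\mathbb I_\Omega\,\gamma$, with $F$ smooth and convex and $\Omega$ convex, then $\mathrm{Var}_\nu g\le\mathbb E_\nu\langle(I+\nabla^2F)^{-1}\nabla g,\nabla g\rangle$. In particular, $\mathrm{Cov}\,\nu\preceq\mathbb E_\nu(I+\nabla^2F)^{-1}\preceq I$ (Brascamp & Lieb, 1976).
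- **(G5)** A real log-concave variable $\zeta$ with mean $0$ and variance $1$ has $\mathbb P[|\zeta|\ge t]\le e^{1-t}$, $\mathbb P[\zeta\ge0]\ge1/e$, and Lebesgue density at most $1$ (Lovász & Vempala, 2007). Hence $\mathbb P[\zeta\ge1/6]\ge1/5$.
- **(G6)** If $f_1,f_2\in L^1(\gamma)$ are log-concave and $\int xf_i\,d\gamma=0$, then $\int f_1f_2\,d\gamma\ge\int f_1d\gamma\int f_2\,d\gamma$ (Nakamura & Tsuji, 2025, Theorem 2.4 and Lemma 2.6, with identity covariances).

## 3 SMOOTHED LOSS MINIMIZATION BOUNDS SET SIZE

We first state the main result, and then describe the three steps of the learner.

**Theorem 1** (Agnostic set size minimization). *Let $d,K\ge2$, $R\ge0$ and $\varepsilon,\delta\in(0,\frac12)$. There is an algorithm with time and sample complexity $d^{\mathrm{poly}(\log K,R,1/\varepsilon)}\,\mathrm{poly}(1/\delta)$ that outputs a randomized score $s$ with the following guarantee. For every $D$ with $R$-smoothed features, with probability at least $1-\delta$, the following hold for all $\alpha\in(0,1-\varepsilon)$.*

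1. *Every threshold rule for $s$ with miscoverage at least $\alpha+\varepsilon$ has size at most $\mathsf{size}_{\mathcal F,\alpha}$. In particular, (1) holds.*
2. *With no slack in coverage, $\mathsf{SSR}_{\mathcal F,\alpha}(s)\le K\varepsilon/\alpha$.*

The proof uses only that the benchmark's regions lie in $\mathcal C_K$. The same score therefore competes with thresholded logits, logit margins, and label-specific thresholds.

Theorem 1 also applies to split conformal prediction. Calibrate $s$ at level $\alpha>2\varepsilon$ on $O(\varepsilon^{-2}\log(1/\delta))$ fresh samples, breaking ties at random. Marginal coverage is at least $1-\alpha$ for every $D$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the realized miscoverage is at least $\alpha-\varepsilon$ with probability $1-\delta$. For smoothed features, the size is then at most $\mathsf{size}_{\mathcal F,\alpha-2\varepsilon}$.

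**The noise.** Fix $L:=\lceil10(\log K+R^2+1/\varepsilon)\rceil$. For a subspace $V$ and $\theta\in(0,\frac12]$, define

$$\Gamma:=\Pi_{V^\perp}+e^{-5L}\Pi_V,\qquad X':=\cos(\theta\Gamma)X+\sin(\theta\Gamma)G,\qquad G\sim\gamma\text{ independent}. \tag{2}$$

The noisy copy $X'$ almost preserves the coordinates in $V$. Its transition operator $T$ is self-adjoint on $L^2(\gamma)$, so $X'$ has density $Tf$ when $X$ has density $f$.

**The loss.** Choose coordinates adapted to $V$. Let $\mathcal P$ be the span of the Hermite polynomials whose degrees $i$ in $V$ and $j$ in $V^\perp$ satisfy $\theta^2(e^{-10L}i+j)\le N$. Given i.i.d. samples $(X_i,\iota_i)$ with marks $\iota_i\in\{0,1\}$, let

$$\hat g:=\arg\min_{q\in\mathcal P}\ \|q\|_2^2-\frac2n\sum_{i\in[n]}\iota_i\,q(X_i'). \tag{3}$$

For Gaussian features and $\iota=\mathbb I(Y=y)$, the expected objective is the $y$th coordinate of the Brier loss on noisy data, up to an additive constant. Write $\nabla_{\!\perp}:=\Pi_{V^\perp}\nabla$.

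**Lemma 1.** *Suppose $\mathbb P[\iota=1,X\in\cdot\,]$ has density $f$ with $\|f\|_4\le e^{2L}$, and that $\dim V$, $1/\theta$ and $\log(1/\eta)$ are at most $\mathrm{poly}(L)$. For suitable $N$ and $n$, the estimate (3) takes time $d^{\mathrm{poly}(L)}\mathrm{poly}(1/\delta)$ and, with probability at least $1-\delta$,*

$$\|\hat g-Tf\|_2+\|\nabla_{\!\perp}(\hat g-Tf)\|_2\le\eta .$$

Repeated use of this estimate finds one small subspace that nearly contains the normal of every thin slab of noticeable mass.

**Lemma 2.** *Let $P$ be a distribution with density $f$, where $\|f\|_4\le e^{2L}$. From samples of $P$, in time $d^{\mathrm{poly}(L)}\mathrm{poly}(1/\delta)$, one can find $V$ of dimension $O(L^4)$ such that, with probability at least $1-\delta$, for all unit vectors $u$ and intervals $\mathcal I$,*

$$P(\langle u,X\rangle\in\mathcal I)\ge1/L\quad\Longrightarrow\quad|\Gamma u|\le400L^2\,|\mathcal I|. \tag{4}$$

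Once (4) holds, the noise costs each benchmark region little coverage and little relative size. This step uses Section 4.

**Lemma 3.** *There is $\theta=1/\mathrm{poly}(L)$ with the following property. Let $P$ be as in Lemma 2, let $V$ satisfy (4), and let $D_{\mathcal X}$ be $R$-smoothed. For every $C\in\mathcal C_K$ there is a set $C^+$ with*

$$\mathbb P_{X\sim P}[X'\in C^+]\ge P(C)-\tfrac2L,\qquad \mathbb P_{X\sim D_{\mathcal X}}[X'\in C^+]\le\left(1+\tfrac1L\right)D_{\mathcal X}(C)+e^{-2L}.$$

**The learner.** For each label $y$, do the following.

1. Run Lemma 2 on the samples with label $y$ to get $V_y$. If there are too few such samples, set $V_y=\{0\}$.
2. Using $V_y$, the angle from Lemma 3, and fresh samples, solve (3) twice. Let $\hat a_y$ be the solution for $\iota=\mathbb I(Y=y)$, and $\hat b_y$ the solution for $\iota=1$.
3. Let $\hat s_y$ be $\hat a_y/\hat b_y$ clipped to $[0,1]$, and zero where $\hat b_y\le0$.

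The score is $s(x,y):=\hat s_y(x')$, where $x'$ is a noisy copy of $x$ drawn from (2) with $V=V_y$. Appendix B proves Lemmas 1–3 and Theorem 1.

## 4 COVARIANCE BOUNDS RELATIVE SURFACE AREA

Nazarov's inequality says that enlarging an $m$-facet polytope by $t\mathbb B$ adds at most $O(t\sqrt{\log m})$ to its Gaussian measure. For small sets we need a multiplicative bound. A thin slab shows that no such bound holds in the Euclidean metric, so we enlarge the set by its own covariance ellipsoid. In this section and Appendix C, $L\ge2$ is a free parameter.

**Theorem 2** (Relative surface area). *Let $m\le e^L$, and let $C\in\mathcal C_m$ have $\gamma(C)\ge e^{-L}$. Let $\Sigma$ be the covariance of $\gamma$ conditioned on $C$. Then for all $t\ge0$ and $|z|^2\le L$,*

$$\gamma_z\big(C+t\,\Sigma^{1/2}\mathbb B\big)\le e^{\,t\cdot\mathrm{poly}(L)}\,\gamma_z(C).$$

The bound is independent of the dimension and of the slopes of the functions $\ell_j$. It follows by comparing two notions of thickness.

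**Definition 2** (Wide and deep sets). A convex set $C$ is *$L$-wide* if $\gamma(C\cap\{\langle u,x\rangle\ge1/L\})\ge e^{-L}$ for every unit vector $u$. It is *$L$-deep* if $\gamma(C^{-1/L})\ge e^{-L}$.

Both properties persist when $L$ or $C$ grows. Width tests one direction at a time, while depth asks for many points with room in all directions at once.

**Proposition 1.** *If $m\le e^L$, every $L$-wide set in $\mathcal C_m$ is $\mathrm{poly}(L)$-deep.*

Softmax regions need more than the polytope case. The set $\{\sum_i\cosh(\eta x_i)\le c\}$ has $2d$ terms and approaches a Euclidean ball as $\eta\to0$, for suitable $c$. We therefore split the terms by slope. Steep terms act as facets, and we handle them with a transport map. The remaining terms form a smooth convex function, whose curvature we control through (G4). The correlation inequality (G6) joins the two parts. The proofs are in Appendix C.

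## 5 LOWER BOUNDS

The counterexample of Anonymous (2027) uses rare features of large norm. Logistic regression also fails without such features.

**Proposition 2.** *For every $K\ge2$ and $\alpha\in(0,\frac14]$, there is a distribution with $X\sim N(0,1)$ and $\mathsf{size}_{\mathcal F,\alpha}\le1$ for which the log-loss minimizer $q\in\mathcal F$ has $\mathsf{size}_\alpha(q)\ge\alpha K/224$.*

A *statistical query* algorithm accesses $D$ only through expectations of $[-1,1]$-valued functions, each reported up to an additive tolerance. Such algorithms cannot attain (1) in polynomial time.

**Proposition 3.** *Let $\varepsilon=1/30$ and $K=6k+1$, with $k=O(d^{0.49})$ sufficiently large. Suppose that, given $\alpha$, and for every $D$ with $D_{\mathcal X}=\gamma$, a statistical query algorithm finds with probability $2/3$ a set predictor with miscoverage at most $\alpha+\varepsilon$ and size at most $\mathsf{size}_{\mathcal F,\alpha}$. Then it needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(\log K/\log\log K)}$.*

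Both are proved in Appendix D. The exact power of $\log K$ in the exponent remains open.

## REFERENCES

Anonymous. Conformal elicitation: Loss minimization controls set size regret. Under review at ICLR, 2027.

J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. When does optimizing a proper loss yield calibration? *NeurIPS*, 2023.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.

I. Diakonikolas, G. Iakovidis, D. M. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026a.

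I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026b.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. *COLT*, 2025.

D. Hsu, C. Sanford, R. A. Servedio, and E. V. Vlatakis-Gkaragkounis. Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals. *COLT*, 2022.

A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.

D. M. Kane, A. R. Klivans, and R. Meka. Learning halfspaces under log-concave densities: Polynomial approximations and moment matching. *COLT*, 2013.

A. R. Klivans, R. O'Donnell, and R. A. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

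L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

B. Maurey. Some deviation inequalities. *GAFA*, 1991.

S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337, 2025.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Probability and Analysis*, 1986.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 2014.

M. Sadinle, J. Lei, and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 2019.

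D. Stutz, K. Dvijotham, A. T. Cemgil, and A. Doucet. Learning optimal conformal classifiers. *ICLR*, 2022.

## A RELATED WORK

**Conformal efficiency.** The closest work is Anonymous (2027), who introduce the class-relative regret studied here and bound it under a local optimality condition in the style of Błasiok et al. (2023). The threshold comparison that ends our proof of Theorem 1 is adapted from their regret transfer. Gao et al. (2025) study a related problem without features: finding a small-volume set that competes with Euclidean balls, given some slack in coverage.

**Agnostic learning.** Klivans et al. (2008) connect surface area, noise stability and polynomial regression. Learning under Gaussian-perturbed features appears in Kane et al. (2013). Lemma 2 combines two existing ideas. Diakonikolas et al. (2021) extract relevant directions from the gradients of a fitted polynomial, and Diakonikolas et al. (2025) grow a subspace over several rounds. Our subspace need only capture thin directions, and its dimension is controlled by entropy, which makes it polylogarithmic in $K$.

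**Gaussian geometry.** The additive bound for polytopes is due to Nazarov (2003); see Klivans et al. (2008). Conditioning on a noisy observation, as in Lemmas 5 and 6, is a one-step form of stochastic localization (Eldan, 2013). Fact (G6) extends the correlation inequality of Royen (2014). The rotation argument in Lemma 3 is due to Maurey and Pisier (Pisier, 1986).

## B DEFERRED PROOFS FROM SECTION 3

Let $w$ be the density of $D_{\mathcal X}$. It is an average of functions $e^{\langle z,x\rangle-|z|^2/2}$, so $\|w\|_4\le e^{3R^2/2}\le e^L$. We often use that a density $f$ gives an event $E$ mass at most $\|f\|_2\,\gamma(E)^{1/2}$.

### B.1 Least squares on noisy data

*Proof of Lemma 1.* Let $g=Tf$, so $\|g\|_4\le e^{2L}$. A Hermite polynomial with degrees $(i,j)$ is an eigenfunction of $T$, with eigenvalue at most $\exp(-\theta^2(e^{-10L}i+j)/2)$. In the quantity $\|q\|_2^2+\|\nabla_{\!\perp}q\|_2^2$, its squared coefficient has weight $1+j$. The part of $g$ orthogonal to $\mathcal P$ therefore contributes at most $(1+2\theta^{-2})e^{-N/2}\|f\|_2^2$. This is below $\eta^2/16$ for some $N=\mathrm{poly}(L)$, and then

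$$\dim\mathcal P\le(1+Ne^{10L}\theta^{-2})^{\dim V}(d+1)^{N/\theta^2}\le d^{\mathrm{poly}(L)}.$$

The coefficient of an orthonormal Hermite polynomial $h$ in $\hat g$ is $\frac1n\sum_i\iota_ih(X_i')$. Let $E=\{g>\sqrt n\}$. Some marked sample falls in $E$ with probability at most $n\int_Eg\,d\gamma\le\|g\|_4^4/\sqrt n$. Otherwise $\hat g$ equals the estimator that discards samples in $E$.

The coefficients of that estimator are unbiased for $g\mathbb I_{E^c}$, and each has variance at most $1/\sqrt n$. Also, $\|g\mathbb I_E\|_2^2\le\|g\|_4^4/n$. On $\mathcal P$ the weights $1+j$ are at most $1+N/\theta^2$. Markov's inequality now gives the claim with $n=\mathrm{poly}(\dim\mathcal P,e^L,1/\eta,1/\delta)$. □

### B.2 Finding the thin directions

*Proof of Lemma 2.* Fix $\theta=1/(200L^2)$, start from $V=\{0\}$, and run $8L$ rounds. In each round, with $T$ defined by the current $V$, put

$$g=Tf,\qquad\zeta=\frac{\nabla_{\!\perp}g}{\sqrt{1+g}},\qquad J=\int\zeta\zeta^\top d\gamma .$$

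The round computes a symmetric matrix $\hat J$ on $V^\perp$ with $\|\hat J-J\|_{\rm op}\le1$. It then adds to $V$ the eigenvectors of $\hat J$ with eigenvalue at least $L^2$.

**Step 1: Bound the dimension.** We have

$$\nabla_{\!\perp}g(x)=\cot\theta\cdot\mathbb E\big[f(\cos(\theta\Gamma)x+\sin(\theta\Gamma)G)\,\Pi_{V^\perp}G\big]. \tag{5}$$

Consider the law of $(x,G)$ with density $f(\cos(\theta\Gamma)x+\sin(\theta\Gamma)G)$ relative to $\gamma\otimes\gamma$. Its relative entropy is $\int f\log f\,d\gamma\le\log\|f\|_2^2\le4L$, and its first marginal has density $g$. By (5), $\nabla_{\!\perp}g/g$ is $\cot\theta$ times the conditional mean of $\Pi_{V^\perp}G$. The chain rule and (G3) give

$$\operatorname{tr}J\le\int|\nabla_{\!\perp}g|^2/g\,d\gamma\le8L/\theta^2 .$$

So a round adds at most $\operatorname{tr}J/(L^2-1)=O(L^3)$ directions. The algorithm stops if this bound is exceeded.

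**Step 2: Estimate $J$.** By (5), $|\nabla_{\!\perp}g|\le\theta^{-1}(Tf^2)^{1/2}$, so $\|\zeta\|_4\le\|\nabla_{\!\perp}g\|_4\le e^{2L}/\theta$. Take $\hat g$ from Lemma 1 and let $\hat\zeta=\nabla_{\!\perp}\hat g/\sqrt{1+\max(\hat g,0)}$. Pointwise,

$$|\hat\zeta-\zeta|\le|\nabla_{\!\perp}(\hat g-g)|+|\nabla_{\!\perp}g|\min(1,|\hat g-g|).$$

Hence $\|\hat\zeta-\zeta\|_2\le\eta+\sqrt\eta\,e^{2L}/\theta$. Projecting the values of $\hat\zeta$ onto the ball of radius $1/\eta$ adds at most $\eta\|\zeta\|_4^2$ to this bound. For $\eta=e^{-O(L)}$ small enough, the second moment matrix of the projected field is within $1/2$ of $J$. The field is bounded, so averaging over $\mathrm{poly}(d,e^L,1/\delta)$ Gaussian points yields $\hat J$.

**Step 3: Make progress on every heavy slab.** Suppose $P(\langle u,X\rangle\in\mathcal I)\ge1/L$. Then $1/L\le e^{2L}|\mathcal I|^{1/2}$, so $|\mathcal I|\ge e^{-5L}$. Let $r$ and $r'$ be the distances from $u$ to $V$ before and after a round. We claim that $r\ge|\mathcal I|/\theta$ implies $r'\le r/2$.

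Put $u'=\cos(\theta\Gamma)^{-1}u$. Then $\langle u',X'\rangle-\langle u,X\rangle$ is an independent centered Gaussian, with standard deviation at most $2\theta|\Gamma u|\le4\theta r$. So $\langle u',X'\rangle$ lies in an interval $\mathcal I'$ of length $9\theta r$ with probability at least $1/(2L)$.

Let $\chi:\mathbb R\to[0,1]$ rise linearly from $0$ to $1$ across $\mathcal I'$. We may assume $r'>0$. Let $v$ be the unit vector along the component of $u$ orthogonal to the new subspace. Then $\langle u',v\rangle\ge r'$ and $v^\top Jv\le L^2+1$. Gaussian integration by parts gives

$$\frac{r'}{18L\theta r}\le\int\partial_v\big[\chi(\langle u',x\rangle)\big]\,g\,d\gamma\le\int|\langle v,x\rangle|\,g\,d\gamma+\int|\partial_vg|\,d\gamma .$$

By Jensen's inequality and Cauchy–Schwarz, the first term is at most $\log(\|g\|_2\|e^{|\langle v,x\rangle|}\|_2)\le3L$. The second is at most $(2v^\top Jv)^{1/2}\le2L$. Hence $r'\le90L^2\theta r\le r/2$, as claimed.

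Since $2^{-8L}<e^{-5L}$, the final distance is at most $|\mathcal I|/\theta$. Therefore $|\Gamma u|\le|\mathcal I|/\theta+e^{-5L}\le2|\mathcal I|/\theta$, which is (4). □

### B.3 Noise preserves every benchmark

*Proof of Lemma 3.* If $P(C)<2/L$, take $C^+=\emptyset$. Otherwise $\gamma(C)\ge P(C)^2e^{-4L}\ge e^{-5L}$. Let $\mu$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on $C$.

Fix a unit vector $u$. By (G5), the part of $C$ where $|\langle u,x-\mu\rangle|>6L|\Sigma^{1/2}u|$ has Gaussian measure at most $e^{1-6L}$. Its $P$-mass is thus at most $e^{1/2-L}\le1/L$. The complementary slab has $P$-mass at least $1/L$, so (4) gives $|\Gamma u|\le4800L^3|\Sigma^{1/2}u|$. Comparing support functions,

$$\Gamma\mathbb B\subseteq4800L^3\,\Sigma^{1/2}\mathbb B .$$

Apply Theorem 2, with parameter $5L$, to each component $\gamma_z$ of $D_{\mathcal X}$. For some $t=1/\mathrm{poly}(L)\le1$, we get

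$$D_{\mathcal X}(C+2t\Gamma\mathbb B)\le(1+1/L)\,D_{\mathcal X}(C). \tag{6}$$

Set $C^+=C+t\Gamma\mathbb B$ and $\theta=t/(5\sqrt L)$. Let $F(x)=\min_{c\in C}|\Gamma^{-1}(x-c)|$, so that $|\Gamma\nabla F|\le1$ almost everywhere.

First let $X\sim\gamma$. The path $X_s=\cos(s\theta\Gamma)X+\sin(s\theta\Gamma)G$ has derivative $\theta\Gamma G_s$, where $G_s$ is a standard Gaussian independent of $X_s$. After mollifying $F$, we may write $F(X')-F(X)=\theta\int_0^1\langle\Gamma\nabla F(X_s),G_s\rangle\,ds$. Jensen's inequality then gives $\mathbb Ee^{\lambda(F(X')-F(X))}\le e^{\lambda^2\theta^2/2}$ for all real $\lambda$. So $|F(X')-F(X)|>t$ has probability at most $2e^{-t^2/(2\theta^2)}\le e^{-12L}$.

When $X\sim P$ or $X\sim D_{\mathcal X}$, the same event has probability at most $e^{2L}e^{-6L}\le e^{-2L}$. Outside it, $X\in C$ implies $X'\in C^+$, and $X'\in C^+$ implies $X\in C+2t\Gamma\mathbb B$. Together with (6), this proves both bounds. □

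### B.4 The set size guarantee

*Proof of Theorem 1.* Call $y$ *frequent* if $\mathbb P[Y=y]\ge e^{-L}$. The other labels have total mass at most $Ke^{-L}\le1/L$. The class-conditional density of a frequent label is at most $e^Lw$, so Lemma 2 applies to it, at a sampling overhead of $e^{O(L)}$. Divide $\delta$ among the $O(KL)$ sampling and estimation steps, and assume that all succeed.

**Step 1: The score is accurate on noisy data.** Let $T_y$ be the noise operator for label $y$. Put $a_y=T_y(p_y^\star w)$ and $b_y=T_yw$, so $0\le a_y\le b_y$. Consider any rule $h$ that includes $y$ with probability $h_y(x')$, where $x'$ is the noisy copy for label $y$. It satisfies

$$1-\mathsf{mis}(h)=\sum_y\int h_ya_y\,d\gamma,\qquad\mathsf{size}(h)=\sum_y\int h_yb_y\,d\gamma .$$

The product $\hat s_y\max(\hat b_y,0)$ equals $\hat a_y$ clipped to $[0,\max(\hat b_y,0)]$. Hence $|\hat s_yb_y-a_y|\le|\hat a_y-a_y|+2|\hat b_y-b_y|$. Lemma 1 with $\eta=1/(3KL)$ gives $\sum_y\|\hat s_yb_y-a_y\|_1\le1/L$.

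Let $h$ be a threshold rule for $s$ with threshold $\tau\ge0$, and let $h'$ be any rule of the above form. Then $(\hat s_y-\tau)(h_y-h'_y)\ge0$ pointwise. Multiplying by $b_y$, integrating, and summing over $y$ gives $\tau(\mathsf{size}(h)-\mathsf{size}(h'))\le\mathsf{mis}(h')-\mathsf{mis}(h)+1/L$. Consequently,

$$\mathsf{mis}(h)>\mathsf{mis}(h')+1/L\quad\Longrightarrow\quad\mathsf{size}(h)<\mathsf{size}(h'). \tag{7}$$

**Step 2: Transfer the benchmark to noisy data.** Let $S$ be a threshold rule for some $f\in\mathcal F$, with $\mathsf{mis}(S)\le\alpha$. Write it as a mixture of rules with regions $C_y\in\mathcal C_K$. Replace $C_y$ by the set $C_y^+$ of Lemma 3 for frequent labels, and by $\emptyset$ for the others. Applied to the noisy copies, the resulting rule has miscoverage at most $\alpha+3/L$. Its size is at most

$$(1+1/L)\,\mathsf{size}(S)+Ke^{-2L}\le(1+2/L)\,\mathsf{size}(S),$$

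because $\mathsf{size}(S)\ge1-\alpha\ge1/L$. Multiply all its inclusion probabilities by $1-2/L$. This gives a rule $h'$ with $\mathsf{size}(h')\le\mathsf{size}(S)$ and $\mathsf{mis}(h')\le\alpha+5/L$.

**Step 3: Compare.** Since $6/L<\varepsilon$, claim 1 follows from (7) by taking the infimum over $S$. Claim 2 is trivial for $\alpha\le\varepsilon$. Otherwise, apply (7) to a threshold rule of miscoverage exactly $\alpha$ and the comparator $(1-\varepsilon/\alpha)h'+\varepsilon/\alpha$. This comparator has miscoverage at most $\alpha-\varepsilon+5/L$ and size at most $\mathsf{size}(S)+K\varepsilon/\alpha$. □

## C DEFERRED PROOFS FROM SECTION 4

### C.1 Operations on wide sets

**Lemma 4.** *Let $C_1$ be $L$-wide and let $C_2$ be convex.*

1. *If $\gamma(C_2)\ge e^{-L}$ and $\xi=1/(8L^2)$, then $(1-\xi)C_1+\xi C_2$ is $2L$-wide.*
2. *If $C_2$ is $L$-wide, then $\gamma(C_1\cap C_2)\ge e^{-\mathrm{poly}(L)}$.*

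*Proof.* For the first claim, fix a unit vector $u$. The sets $C_1\cap\{\langle u,x\rangle\ge1/L\}$ and $C_2\cap\{\langle u,x\rangle\ge-2L\}$ each have measure at least $e^{-2L}$. By (G1), so does their combination with weights $1-\xi$ and $\xi$. On that combination, $\langle u,x\rangle\ge(1-\xi)/L-2L\xi\ge1/(2L)$.

For the second claim, let $\Lambda_i(v)=\int_{C_i}e^{\langle v,x\rangle}d\gamma$. Width gives $\Lambda_i(v)\ge e^{|v|/L-L}$, while $\Lambda_i(0)\le1$. So $\Lambda_i$ has a minimizer $v_i$ with $|v_i|\le L^2$. The first-order condition says that $f_i=\mathbb I_{C_i}e^{\langle v_i,x\rangle}$ satisfies $\int xf_i\,d\gamma=0$. By (G6) and Cauchy–Schwarz,

$$e^{-2L}\le\int f_1f_2\,d\gamma\le\gamma(C_1\cap C_2)^{1/2}\,e^{|v_1+v_2|^2}.\qquad\square$$

### C.2 Polytopes

**Lemma 5.** *An $L$-wide intersection $Q$ of at most $e^L$ closed halfspaces is $\mathrm{poly}(L)$-deep.*

*Proof.* Write $Q=\{x:\langle a_j,x\rangle\le b_j\ \forall j\}$ with $|a_j|=1$, and call $b_j-\langle a_j,x\rangle$ the $j$th *slack* of $x$. Set

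$$r=5\sqrt L,\qquad\sigma=\frac1{400L^2r},\qquad\rho=\sqrt{1-\sigma^2}.$$

Let $X=\rho Z+\sigma G$ for independent $Z,G\sim\gamma$, and let $\mathbb P_Q$ denote probability conditioned on $X\in Q$. Put $\phi(z)=\mathbb P[\rho z+\sigma G\in Q]$. Under $\mathbb P_Q$, the vector $Z$ has density $\phi/\gamma(Q)\le e^L$.

Let $\mu_z$ and $\Sigma_z$ be the mean and covariance of $G$ under $\mathbb P_Q$, given $Z=z$. We study the map $\Psi(z)=z+\sigma\mu_z$. We show that $\Psi(Z)$ has small relative entropy and usually lies well inside $Q$.

**Step 1: Bound the entropy.** The conditional law of $G$ has relative entropy $-\log\phi(z)$. By (G3) and Jensen's inequality,

$$\mathbb E_Q\big[|\mu_Z|^2+\operatorname{tr}\psi(\Sigma_Z)\big]\le2\log\mathbb E_Q[1/\phi(Z)]=-2\log\gamma(Q)\le2L. \tag{8}$$

Differentiation gives $\nabla\log\phi=(\rho/\sigma)\mu_z$ and $\nabla\Psi=(1-\rho)I+\rho\Sigma_z$. Since $0\preceq\Sigma_z\preceq I$, the map $\Psi$ is a Lipschitz diffeomorphism. By a change of variables, the law $\nu$ of $\Psi(Z)$ under $\mathbb P_Q$ satisfies

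$$\mathrm{KL}(\nu\|\gamma)=\mathbb E_Q\Big[\log\frac{\phi(Z)}{\gamma(Q)}+\sigma\langle Z,\mu_Z\rangle+\frac{\sigma^2}2|\mu_Z|^2-\log\det\nabla\Psi(Z)\Big].$$

Integration by parts gives $\mathbb E_Q[\sigma\langle Z,\mu_Z\rangle]=\mathbb E_Q[\operatorname{tr}(\nabla\Psi-I)+\rho|\mu_Z|^2]$. We have $\rho+\sigma^2/2\le1$, and $\operatorname{tr}\psi(\nabla\Psi)\le\operatorname{tr}\psi(\Sigma_z)$ by convexity of $\psi$. With (8), this yields $\mathrm{KL}(\nu\|\gamma)\le3L$.

**Step 2: Identify typical points.** Let $\Phi_j(z,t)$ be the probability that $\rho z+\sigma G$ lies in $Q$ and has $j$th slack at least $t$. By (G1), $\Phi_j$ is log-concave in $(z,t)$.

Width in direction $a_j$ gives $b_j>0$. Width in direction $-a_j$ then gives $\int\Phi_j(z,1/L)\,d\gamma(z)\ge e^{-L}$. So the closed set $A_j=\{z:\Phi_j(z,1/L)\ge e^{-2L}\}$ has measure at least $e^{-2L}$.

Call $z$ *typical* if $\phi(z)\ge e^{-2L}$ and, for every $j$, both $\mathrm{dist}(z,A_j)\le r$ and $\langle a_j,z\rangle\le r$. By (G2) and a union bound, $Z$ is atypical with $\mathbb P_Q$-probability at most

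$$e^{-L}+e^{4L-r^2/4}+e^{2L-r^2/2}\le\tfrac12 .$$

**Step 3: Typical points move inside.** Fix a typical $z$, an index $j$, and $z'\in A_j$ with $|z'-z|\le r$. Log-concavity between $(z,0)$ and $(z',1/L)$ gives $\Phi_j(z+\sigma(z'-z),\sigma/L)\ge e^{-2L}$. Moving the first argument back to $z$ shifts $G$ by a vector of norm at most $r$. So (G2) gives $\Phi_j(z,\sigma/L)\ge e^{-4L-r^2}=e^{-29L}$.

Under $\mathbb P_Q$, given $Z=z$, the $j$th slack of $X$ is nonnegative and log-concave. Let $\bar t$ be its mean. By (G5), its standard deviation is at most $6\bar t$. It reaches $\sigma/L$ with probability at least $e^{-29L}$, so the tail bound in (G5) forces

$$\sigma/L\le\bar t+6(29L+1)\bar t\le200L\,\bar t .$$

The conditional mean of $X$ is $\Psi(z)-(1-\rho)z$, and $1-\rho\le\sigma^2$. The $j$th slack of $\Psi(z)$ is therefore at least

$$\frac{\sigma}{200L^2}-\sigma^2r=\frac{\sigma}{400L^2}=:t_0 .$$

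Thus $\nu(Q^{-t_0})\ge1/2$, and (G3) gives $\gamma(Q^{-t_0})\ge e^{-6L-2}$. □

### C.3 Exponential sums with bounded slopes

**Lemma 6.** *Let $U=1-\sum_je^{\ell_j}$ have at most $e^L$ terms, with slopes $a_j=\nabla\ell_j$ of norm at most $A$, where $A\ge1$. Suppose $U\not\equiv0$ and $\Omega=\{U\ge0\}$ is $L$-wide. Then there is $\lambda>0$ such that $\gamma(U>(L+1)\lambda)\le e^{-L-1}$ and $\{U\ge\lambda/2\}$ is $\mathrm{poly}(L,A)$-deep.*

*Proof.* If $U$ is constant, take $\lambda=U$. Otherwise its level sets are null, by analyticity, and we choose $\lambda>0$ with $\gamma(U\ge\lambda)=\gamma(\Omega)/e$. Let $W=U/\lambda$. Since $W$ is concave, (G1) shows that $\log\gamma(W\ge t)$ is concave in $t$. Hence

$$\gamma(W\ge t)\le e^{-t}\gamma(\Omega)\qquad\text{for }t\ge1, \tag{9}$$

which proves the first assertion.

**Step 1: Tilt the measure.** Let $\nu\propto e^{W/4}\mathbb I_\Omega\,\gamma$. By (9), the Gaussian average of $e^{W/2}$ over $\Omega$ is at most $4$. The average of $e^{W/4}$ thus lies in $[1,2]$. For $E\subseteq\Omega$, it follows that

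$$\frac{\gamma(E)}{2\gamma(\Omega)}\le\nu(E)\le2\big(e^L\gamma(E)\big)^{1/2}. \tag{10}$$

In particular, $\nu(W\ge1)\ge1/6$. Also $\mathbb E_\nu e^{W/4}\le4$, so $\mathbb E_\nu W^2=O(1)$.

For every unit vector $u$, both halfspaces $\{\pm\langle u,x\rangle\ge1/L\}$ have $\nu$-mass at least $e^{-L-1}$. One of them is at distance at least $1/L$ from the mean of $\nu$. By (G5), $\mathrm{Cov}\,\nu\succeq r^2I$ with $r=1/(2L^2)$.

Define

$$H=-\tfrac14\nabla^2W=\sum_j\beta_ja_ja_j^\top,\qquad\beta_j=\frac{e^{\ell_j}}{4\lambda},\qquad M=(I+H)^{-1}.$$

By (G4), $\mathbb E_\nu M\succeq r^2I$.

**Step 2: Bound the truncated Hessian.** We claim that $k^2:=\mathbb E_\nu\|HM\|_F^2\le\mathrm{poly}(L,A)$.

Let $\sigma=1/(4A\sqrt L)$, $\rho=\sqrt{1-\sigma^2}$ and $X=\rho Z+\sigma G$. Give $(Z,G)$ the density $\frac{d\nu}{d\gamma}(X)$ relative to $\gamma\otimes\gamma$, so that $X\sim\nu$. Let $\mathcal E$ be the event that $\sigma|\langle a_j,G\rangle|\le1$ for all $j$.

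Under $\gamma\otimes\gamma$, the event $\mathcal E$ fails with probability at most $2e^{-7L}$. By Cauchy–Schwarz, as in (10), it fails under the tilted law with probability at most $e^{-2L}$. Since $\|HM\|_F^2\le\operatorname{rank}H\le e^L$, this failure contributes at most $1$ to $k^2$.

Now condition on $\mathcal E$. The density of $(Z,G)$ is at most $2e^{L+W(X)/4}$, so its relative entropy is $O(L)$. Let $\Sigma_z$ be the covariance of $G$ given $Z=z$. This conditional law is a log-concave tilt of $\gamma$ on a convex set, so $\Sigma_z\preceq I$. The chain rule and (G3) give $\mathbb E\|I-\Sigma_Z\|_F^2=O(L)$.

On $\mathcal E$ we have $e^{-1}H(\rho Z)\preceq H(X)\preceq eH(\rho Z)$. With $\kappa=\sigma^2/e^2$, (G4) therefore gives

$$\Sigma_Z\preceq\big(I+\sigma^2H(\rho Z)/e\big)^{-1}\preceq\big(I+\kappa H(X)\big)^{-1}.$$

Hence $I-\Sigma_Z\succeq\kappa H(X)M(X)\succeq0$. The Frobenius norm is monotone on positive semidefinite matrices, so $k^2\le1+O(L/\kappa^2)$.

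**Step 3: Bound the full Hessian.** Let $\bar H=\mathbb E_\nu H$, $h^2=\mathbb E_\nu\|H\|_F^2$ and $v^2=\mathbb E_\nu\|H-\bar H\|_F^2$. These are finite because $\nu$ has bounded density. Applying (G4) to each entry of $H$ and summing,

$$v^2\le\mathbb E_\nu\sum_{i,j}\beta_i\beta_j\langle a_i,a_j\rangle^2\langle a_i,Ma_j\rangle\le A^2\,\mathbb E_\nu\big[\|H\|_F\|HM\|_F\big]\le A^2hk .$$

The middle step bounds one factor $|\langle a_i,a_j\rangle|$ by $A^2$. It then uses Cauchy–Schwarz with the identities

$$\sum_{i,j}\beta_i\beta_j\langle a_i,a_j\rangle^2=\|H\|_F^2,\qquad\sum_{i,j}\beta_i\beta_j\langle a_i,Ma_j\rangle^2=\|HM\|_F^2 .$$

Next, $\mathbb E_\nu M\succeq r^2I$ and $M\preceq I$ imply

$$r^2\|\bar H\|_F\le\|(\mathbb E_\nu M)\bar H\|_F\le\mathbb E_\nu\|MH\|_F+\mathbb E_\nu\|H-\bar H\|_F\le k+v .$$

So $h\le\|\bar H\|_F+v\le2r^{-2}(k+A\sqrt{hk})$. Solving for $h$ gives $h\le\mathrm{poly}(L,A)$.

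**Step 4: Bound the gradient.** Let $\bar g=\mathbb E_\nu\nabla W$. Two applications of (G4) give

$$\mathrm{Var}_\nu(W-\langle\bar g,x\rangle)\le\mathbb E_\nu|\nabla W-\bar g|^2\le16h^2 .$$

Therefore $r|\bar g|\le(\mathrm{Var}_\nu\langle\bar g,x\rangle)^{1/2}\le O(1)+4h$, and so $\mathbb E_\nu|\nabla W|^2\le\mathrm{poly}(L,A)$.

**Step 5: Find deep points.** By Markov's inequality and $\nu(W\ge1)\ge1/6$, there is $B=\mathrm{poly}(L,A)\ge A$ such that

$$E=\{W\ge1,\ |\nabla W|\le B,\ \|\nabla^2W\|_{\rm op}\le B\}$$

has $\nu(E)\ge1/10$. By (10), $\gamma(E)\ge e^{-L}/400$. Within distance $1/(4B)$ of a point of $E$, each $\beta_j$ changes by a factor at most $e$, so $\|\nabla^2W\|_{\rm op}\le eB$ there. Taylor's theorem gives $W\ge1-\frac14-\frac{e}{32}\ge\frac12$ on that ball. Hence $E\subseteq\{U\ge\lambda/2\}^{-1/(4B)}$. □

### C.4 Combining the two parts

*Proof of Proposition 1.* Lemma 5 covers intersections of halfspaces, so let $C=\{\sum_je^{\ell_j}\le1\}$. Call a term *steep* if its slope has norm greater than $A$, where $A\ge1$ is chosen below. Let $U$ be one minus the sum of the other terms. If $U\equiv0$, then $C\ne\emptyset$ forces $C=\mathbb R^d$, and we are done. Otherwise $\{U\ge0\}\supseteq C$ is $L$-wide, and Lemma 6 supplies $\lambda$. Define

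$$Q=\{x:e^{\ell_j(x)}\le(L+1)\lambda\text{ for every steep }j\}.$$

The set $Q$ contains $C\setminus\{U>(L+1)\lambda\}$, so it is $(L+1)$-wide. By Lemma 5, it is $L_1$-deep for some $L_1=\mathrm{poly}(L)\ge L+1$. Convexity gives $(1-\xi)Q+\xi Q^{-1/L_1}\subseteq Q^{-\xi/L_1}$. By the first part of Lemma 4,

$$C_1:=Q^{-t_1}\text{ is }\mathrm{poly}(L)\text{-wide for some }t_1=1/\mathrm{poly}(L).$$

The value $t_1$ does not depend on $A$.

Likewise, combine $\{U\ge0\}$ with the deep points of $\{U\ge\lambda/2\}$. By Lemma 4 and the concavity of $U$,

$$C_2:=\{U\ge t_2\lambda\}^{-t_2}\text{ is }\mathrm{poly}(L,A)\text{-wide for some }t_2=1/\mathrm{poly}(L,A).$$

On $Q^{-t_1/2}$, the steep terms sum to at most $(L+1)\lambda\,e^{L-At_1/2}$. Since $\log(1/t_2)=O(\log(LA))$, we can choose $A=\mathrm{poly}(L)$ so that this is at most $t_2\lambda$. Then $Q^{-t_1/2}\cap\{U\ge t_2\lambda\}\subseteq C$. It follows that $C_1\cap C_2\subseteq C^{-t}$ for $t=\min(t_1/2,t_2)$. The second part of Lemma 4 gives $\gamma(C^{-t})\ge e^{-\mathrm{poly}(L)}$. □

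*Proof of Theorem 2.* Let $\nu$ be $\gamma$ conditioned on $C$, with mean $\mu$. Then $\mathrm{KL}(\nu\|\gamma)\le L$ and $0\prec\Sigma\preceq I$. Let $\tilde\nu$ and $\tilde C\in\mathcal C_m$ be the images of $\nu$ and $C$ under $x\mapsto\Sigma^{-1/2}(x-\mu)$. By (G3),

$$\mathrm{KL}(\tilde\nu\|\gamma)\le L,\qquad|\mu|^2\le2L,\qquad\operatorname{tr}\psi(\Sigma)\le2L .$$

By (G5), $\tilde\nu$ gives mass at least $1/5$ to $\tilde C\cap\{\langle u,x\rangle\ge1/6\}$, for every unit vector $u$. So (G3) shows that $\tilde C$ is $8L$-wide. By Proposition 1, it is $L'$-deep for some $L'=\mathrm{poly}(L)$. Equivalently, the convex set

$$C_0=\{x:x+\Sigma^{1/2}\mathbb B/L'\subseteq C\}$$

has measure at least $e^{-L'}$ under $N(\mu,\Sigma)$.

We transfer this bound to $\gamma_z$. Let $\lambda_i\in(0,1]$ be the eigenvalues of $\Sigma$. The density of $N(\mu,\Sigma)$ relative to $\gamma_\mu$ has second moment $\prod_i(\lambda_i(2-\lambda_i))^{-1/2}$. Comparing power series in $1-\lambda$ gives $-\log(\lambda(2-\lambda))\le2\psi(\lambda)$, so this moment is at most $e^{2L}$. Cauchy–Schwarz gives $\gamma_\mu(C_0)\ge e^{-2L'-2L}$. By (G2), $\gamma_z(C_0)\ge e^{-\mathrm{poly}(L)}$.

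Finally, let $C_t=C+t\Sigma^{1/2}\mathbb B$, and define $\xi$ by $\xi/(1-\xi)=tL'$. Convexity gives $(1-\xi)C_t+\xi C_0\subseteq C$. By (G1),

$$\gamma_z(C_t)\le\gamma_z(C)\left(\frac{\gamma_z(C)}{\gamma_z(C_0)}\right)^{tL'}\le e^{\,t\cdot\mathrm{poly}(L)}\gamma_z(C).\qquad\square$$

## D DEFERRED PROOFS FROM SECTION 5

### D.1 Failure of logistic regression on Gaussian features

*Proof of Proposition 2.* Partition $\mathbb R$ into intervals $\mathcal I_y$ of Gaussian measure $1/K$, with conditional means $m_y$. Let $p=\alpha/2$ and $\Delta=p\sqrt{2/\pi}$. Round $(1-p)m_y$ toward zero to a multiple $\bar m_y$ of $\Delta$, and put $\lambda_y=(\bar m_y-(1-p)m_y)/\Delta\in(-1,1)$. By symmetry, $\sum_y\lambda_y=0$. Define

$$p_y^\star(x)=(1-p)\,\mathbb I(x\in\mathcal I_y)+\frac pK\big(1+\lambda_y\,\mathrm{sign}\,x\big).$$

Then $Y$ is uniform and $\mathbb E[X\mid Y=y]=\bar m_y$.

The intervals are the argmax cells of some affine logits. Scale these logits up and threshold their softmax at $2/3$. The sets have size at most one, and their miscoverage tends to a limit at most $p<\alpha$. So $\mathsf{size}_{\mathcal F,\alpha}\le1$.

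The log loss of affine logits $z$ is $\mathbb E\log\sum_ye^{z_y(X)}-\frac1K\sum_yz_y(\bar m_y)$. It is strictly convex modulo common shifts of the logits. It is also coercive modulo these shifts, because $p^\star$ is bounded away from zero. So the minimizing predictor $q$ exists and is unique.

Group the labels by $\bar m_y$. Swapping two labels in a group preserves the loss, so $q$ gives them equal probabilities everywhere. They therefore have equal inclusion probabilities.

Since $\frac1K\sum_ym_y^2\le1$, at most $K/4$ labels have $|m_y|>2$. The remaining labels occupy at most $4/\Delta+1\le7/p$ groups. Hence at least half of all labels lie in groups of size at least $pK/28$. A rule with coverage at least $3/4$ covers such a label with probability at least $1/4$. Its expected size is thus at least $pK/112=\alpha K/224$. □

### D.2 Statistical query lower bound

*Proof of Proposition 3.* We use the following result of Hsu et al. (2022). Consider the rotated copies in $\mathbb R^d$ of the set $\{\max_{i\le k}|x_i|\le t_k\}$ of Gaussian measure $1/2$, for sufficiently large $k=O(d^{0.49})$. Agnostically learning this class under $\gamma$ to excess error $1/4$ requires $2^{d^{\Omega(1)}}$ statistical queries or tolerance $d^{-\Omega(\log k/\log\log k)}$.

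Given a binary example $(X,b)$, set $Y=1$ if $b=1$, and otherwise draw $Y$ uniformly from $\{2,\dots,K\}$. A query about $(X,Y)$ is simulated by one query about $(X,b)$. Every label $y\ne1$ has $p_y^\star\le1/2$. So for any set predictor $S$, the classifier $\mathbb I(1\in S(X))$ has error at most

$$\mathbb P[b=1]+\mathsf{size}(S)-2\,(1-\mathsf{mis}(S)), \tag{11}$$

with equality if $S(X)\subseteq\{1\}$ always.

Let $Q=\{\ell_j\le0\text{ for all }j\in[2k]\}$ be a set in the class. Give label $1$ the logit $0$, and for each $j$ give three other labels the logit $\lambda\ell_j$. Those labels always have softmax probability at most $1/3$. Thresholding at $1/2$ thus outputs $\{1\}$ or $\emptyset$. As $\lambda\to\infty$, the value (11) of this rule tends to the error of $Q$.

Run the assumed algorithm at every $\alpha\in\{\varepsilon,2\varepsilon,\dots,1-\varepsilon\}$, and add the empty rule as a candidate. For each benchmark above, some candidate has no larger size and at most $2\varepsilon$ more miscoverage. By (11), some candidate classifier has excess error at most $4\varepsilon$.

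Repeat each run a constant number of times, and fix a constant number of random seeds for each randomized output. With high probability, one of the resulting deterministic classifiers has excess error at most $5\varepsilon$. Selecting among them with queries of tolerance $\varepsilon$ gives excess error at most $7\varepsilon<1/4$. The bound of Hsu et al. (2022) now applies. □
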